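\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\zstar}{z^{*}}
\newcommand{\eps}{\varepsilon}

\title{Global Self-Stabilizing Tracking of Generic Rigid Formations: Necessary and Sufficient Communication Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential-drive robots with one position anchor, absolute headings, and relative-position sensors can keep prescribed distances while their centroid and orientation follow a common reference. The existing sampled-data guarantee is local. It needs connected communication, a prescribed initialization, and exact network-wide optimization in every sample. We give a law with no initialization and at most one message round per sample. With connected communication and no disturbances, $N$ robots track every reference exactly after $15N$ samples, from every state. For generic desired frameworks, small disturbances cause proportional errors. For every set of references, we then determine which subgraphs of the sensing graph permit uniform, robust recovery of generic frameworks when used for communication. Call a communication component dominating if it contains or senses every robot. If the reference orientation turns persistently, some component must dominate. If it may pause but never restarts abruptly, the anchor's component must dominate. Otherwise every component must dominate. These conditions are necessary for all deterministic laws, even locally. Our law attains all three, with asymptotic convergence in the second case. The model has no speed limit, and the law uses known bounds on the formation size and solves a graph realization problem. Near an infinitesimally rigid target, initialized Gauss--Newton steps can replace that computation.
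\end{abstract}

\begin{IEEEkeywords}
Distributed control, rigid formations, self-stabilization, dominating sets, differential-drive robots.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A robot team that carries a load or a sensor array has to keep its shape while its position and orientation follow a plan. When the shape is specified by distances, each robot knows only the few lengths that concern it. No robot then knows where it belongs relative to the centroid, although it needs this information to rotate with the team. We ask how well the task can be solved in this situation, and which communication links it requires.

The distance-gradient law stabilizes infinitesimally rigid formations locally \cite{Krick}, and a recent geometric framework extends the local theory to directed sensing \cite{Theran}. Almost global results are known for special graphs, such as triangulated ones \cite{Chen}. Prescribed orientation \cite{Sun}, rigid maneuvers \cite{deMarina}, and centroid tracking \cite{Yang,CSF} have also been studied. Global convergence is standard when desired displacements are given to the robots in advance \cite{Oh}. Almost global convergence up to a rigid motion is possible on any connected graph when distances and angles are given \cite{Zhao}. Both specifications tell a robot more than its own desired distances.

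The closest work is that of Choopojcharoen, Selim, Anjum, and Fidan \cite{Source}, who regulate shape, centroid, and orientation together in discrete time. Their Theorem~2 gives finite-step estimation followed by local exponential convergence. It assumes connected communication, exact proximal solves in each sample, bounded driving signals, and an orientation error below $\pi/2$ when the estimators settle. It also assumes that the trajectory stays in a rigidity neighborhood. For finitely many rounds per sample, that paper bounds the estimation error but has no closed-loop theorem. Its anchor position is read only at start-up, so a later common displacement of the robots is never corrected.

We use several established ideas. Recovery from arbitrary memory contents is self-stabilization \cite{Dijkstra}, and periodic recomputation is a standard way to obtain it \cite{Awerbuch}. Controllers can signal through the plant \cite{Kobayashi}, and robots can signal by moving \cite{Dieudonne}. Our impossibility proof joins pieces of different executions, as lower bounds for local verification do \cite{Korman}. The difficulty here is that exact tracking forces all motion signals to vanish, while self-stabilization requires the stored data to be checked forever.

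The contributions are as follows.
\begin{itemize}
\item \emph{Global tracking in fixed time}: with connected communication and known bounds on the formation size, one round per sample makes all three errors zero within $15N$ undisturbed samples. The initial state and the reference are arbitrary. For generic targets, the gain from small disturbances is linear. The same law works on disconnected communication graphs that satisfy a domination condition (Theorem~\ref{thm:main}).

\item \emph{Exact communication requirement}: for every set of references, we identify the subgraphs of the sensing graph over which some deterministic law recovers generic targets uniformly and robustly (Theorem~\ref{thm:necessity} and Corollary~\ref{cor:iff}). The necessity proof allows unlimited memory, computation, and message rounds.

\item \emph{Tracking without messages}: on the graph and reference of the experiments in \cite{Source}, our law needs no communication link. If a prescribed start-up is allowed and disturbances are absent, no link is needed on any connected sensing graph (Proposition~\ref{prop:clean}).
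\end{itemize}

Section~\ref{sec:problem} states the problem, Sections~\ref{sec:structure} and~\ref{sec:algorithm} build the law, and Section~\ref{sec:analysis} proves sufficiency and necessity. Section~\ref{sec:example} treats an example and the costs of the method, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}
\subsection{Notation}
We identify the plane with $\C$ and write $\bar q$ for the conjugate of $q$. For a vector, $\norm{\cdot}$ is the largest modulus of an entry and $\norm{\cdot}_2$ is the Euclidean norm. For a sequence, $\Delta q[k]=q[k+1]-q[k]$. The symbol $O(\eta)$ denotes a quantity whose modulus is at most $\eta$ times a constant that depends only on $N$.

\subsection{Sampled controlled-point model}
There are $N\ge3$ agents, and agent $N$ is the anchor. The look-ahead point of agent $i$ obeys
\begin{equation}
 z_i[k+1]=z_i[k]+u_i[k]+w_i[k],
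 \label{eq:model}
\end{equation}
with command $u_i$ and disturbance $w_i$. For $w_i=0$ this is the model analyzed in \cite{Source}, whose closed-form inversion converts any increment into wheel inputs held over one sample.

A reference consists of a centroid $\zstar[k]\in\C$ and an orientation $q[k]$ with $\abs{q[k]}=1$. We write
\[
 \Delta q[k]=a[k]\chi[k],\qquad a[k]\in[0,2],\quad\abs{\chi[k]}=1,
\]
with $\chi[k]=1$ if $a[k]=0$. We call $a[k]$ the \emph{turn} at sample $k$.

\subsection{Graphs, sensing, and rigidity}
The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with neighbor sets $\mathcal N_i$. The $M$ shape edges form a set $\mathcal E_f\subseteq\mathcal E$. The communication links form an arbitrary, possibly empty, set $\mathcal E_c\subseteq\mathcal E$. The setting of \cite{Source} is $\mathcal E_c=\mathcal E$.

A \emph{component} is the vertex set of a connected component of $(\mathcal V,\mathcal E_c)$. For a component $K$, let $\mathcal N[K]$ consist of $K$ and its sensing neighbors. We say that $K$ \emph{dominates} if $\mathcal N[K]=\mathcal V$.

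Absolute headings let the agents express their measurements in common axes. Agent $i$ and the anchor obtain, respectively,
\[
 m_{ij}=z_j-z_i+n_{ij}\ \ (j\in\mathcal N_i),\qquad m_N=z_N+n_N.
\]
The disturbances are \emph{bounded by $\eta$} if all $w_i$, $n_{ij}$, and $n_N$ have modulus at most $\eta$.

Normalized frameworks lie in the real vector space
\[
 \mathcal X=\Bigl\{x\in\C^N:\ \textstyle\sum_ix_i=0,\ x_N\in\R\Bigr\}
\]
of dimension $2N-3$. Measure refers to Lebesgue measure on $\mathcal X$. For constants $0<\rho_{\min}<\rho_{\max}$, let
\[
 \Omega=\{x\in\mathcal X:\ x_N\ge\rho_{\min},\ \norm x\le\rho_{\max}\}.
\]
This set is compact and convex, with nonempty interior. The edge-length map is $f(x)=(\abs{x_i-x_j})_{(i,j)\in\mathcal E_f}$.

\begin{assumption}[Information structure]\label{ass:info}
The three graphs and the constants $\rho_{\min},\rho_{\max}$ are available for design. At sample $k$, an agent knows $k$, the reference at $k$ and $k+1$, its heading, its measurements, and the desired lengths $d_{ij}$ of its own shape edges. It may keep a memory and exchange real-valued messages over $\mathcal E_c$.
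\end{assumption}

\begin{assumption}[Rigidity and feasibility]\label{ass:rigid}
The shape graph has an infinitesimally rigid planar framework, and the vector $d$ of desired lengths belongs to $f(\Omega)$.
\end{assumption}

\subsection{Problem statement}
The three objectives of \cite{Source} are that the constrained distances approach $d$, that the centroid $z_{\mathrm c}$ approaches $\zstar$, and that the angle $\phi$ between $z_N-z_{\mathrm c}$ and $q$ approaches zero. For $x\in\Omega$ with $f(x)=d$, define the tracking error
\[
 \eps_i[k]=z_i[k]-\zstar[k]-q[k]x_i .
\]
Each distance error is at most $2\norm\eps$, and $\abs{z_{\mathrm c}-\zstar}\le\norm\eps$. If $2\norm\eps<\rho_{\min}$, then also $\abs\phi\le\arcsin(2\norm\eps/\rho_{\min})$. Thus $\eps$ controls all three objectives.

\begin{definition}[Recovery]\label{def:recovery}
Let $\mathcal R$ be a set of references and let $d=f(x)$ with $x\in\Omega$. A law \emph{recovers $x$ on $\mathcal R$ with radius} $r\in(0,\infty]$ if for each $\delta>0$ there are an integer $T\ge1$ and $\eta>0$ with the following property. Take any reference in $\mathcal R$, any $k_0\ge0$, and any memories and headings at $k_0$. If $\norm{\eps[k_0]}\le r$ and the disturbances are bounded by $\eta$ from $k_0$ on, then
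\[
 \norm{\eps[k]}\le\delta\qquad\text{for all }k\ge k_0+T.
\]
Recovery is \emph{global} if $r=\infty$.
\end{definition}

One may think of $k_0$ as the end of a transient fault. The data in Assumption~\ref{ass:info} are correct from then on, but anything computed earlier may be wrong.

\begin{definition}[Types of reference sets]\label{def:types}
A set $\mathcal R$ is \emph{persistent} if there are $T$ and $\theta>0$ such that, for each reference in $\mathcal R$, any $T$ consecutive samples contain a turn of at least $\theta$.

It is \emph{gradual} if for each $\gamma>0$ there are $T$ and $\theta>0$ such that, for each reference in $\mathcal R$ and each $k\ge T$ with $a[k]\ge\gamma$, one of $a[k-T],\ldots,a[k-1]$ is at least $\theta$.

It is \emph{abrupt} if it is not gradual.
\end{definition}

Every persistent set is gradual. The references with constant orientation form a gradual set that is not persistent. The set of all references is abrupt.

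\section{Reconstruction Structure}\label{sec:structure}
\subsection{Least-squares realization}
Fix linear coordinates on $\mathcal X$. For $d'\in\R^M$, let $\Phi(d')$ be the lexicographically first minimizer of $\norm{f(x)-d'}_2$ over $\Omega$. Then $f(\Phi(d))=d$ for every $d\in f(\Omega)$. We call such a $d$ \emph{regular} if, for some $\kappa$,
\begin{equation}
 \norm{\Phi(d')-\Phi(d)}\le\kappa\norm{d'-d}
 \label{eq:regular}
\end{equation}
for all $d'$ in a neighborhood of $d$ in $\R^M$. The next lemma shows that this is the generic case.

\begin{lemma}[Generic regularity]\label{lem:generic}
Under Assumption~\ref{ass:rigid}, $f(x)$ is regular for all $x\in\Omega$ outside a closed set of measure zero. Moreover, $\{\Phi(d):d\text{ regular}\}$ contains a nonempty open subset of $\mathcal X$.
\end{lemma}

\begin{proof}
We use the following facts on semialgebraic sets \cite[Chs.~4 and~7]{Dries}. The domain of a semialgebraic map can be partitioned into finitely many $C^1$ cells, on each of which the map is $C^1$. Closures and injective semialgebraic maps preserve dimension, and semialgebraic maps do not increase it. For nonempty $A$, the frontier $\overline A\setminus A$ has smaller dimension than $A$.

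Put $p=2N-3$. A perturbation and a rigid motion give an infinitesimally rigid $x\in\mathcal X$ with $x_N\ne0$. No nonzero infinitesimal rigid motion of this $x$ lies in $\mathcal X$, so its rigidity matrix is injective on $\mathcal X$. Hence $f$ is an immersion outside a proper algebraic subset of $\mathcal X$, and $Y=f(\Omega)$ has dimension $p$.

The map $\Phi$ is semialgebraic by quantifier elimination. Partition $Y$ into cells on which it is $C^1$. Let $Y_0$ be the closure of the union of the cells of dimension below $p$ and the frontiers of the other cells. Then $\dim Y_0<p$. Each $d\in Y\setminus Y_0$ has a neighborhood in $Y$ that lies in one cell, so $\Phi|_Y$ is Lipschitz near $d$.

For $d'\in\R^M$, put $y=f(\Phi(d'))$. Minimality gives $\norm{y-d}_2\le2\norm{d'-d}_2$. Every point of $\Omega\cap f^{-1}(y)$ is a minimizer for $d'$, so $\Phi(d')=\Phi(y)$. Therefore each $d\in Y\setminus Y_0$ is regular.

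The closed semialgebraic set $\Omega\cap f^{-1}(Y_0)$ has no interior, because $f$ is an immersion on a dense open set. It therefore has measure zero. Finally, $\Phi$ is injective on $Y$, so $\Phi(Y\setminus Y_0)$ has dimension $p$ and contains an open set.
\end{proof}

\subsection{Signaling under an unknown feedforward}
Agent $i$ keeps a register $s_i\in\C$, its estimate of $x_i$, and applies
\begin{equation}
 u_i[k]=\Delta\zstar[k]+\Delta q[k]\,s_i+c_i[k].
 \label{eq:command}
\end{equation}
We call $c_i$ its \emph{extra move}. By \eqref{eq:model},
\begin{equation}
 \Delta\eps_i[k]=\Delta q[k](s_i-x_i)+c_i[k]+w_i[k].
 \label{eq:error}
\end{equation}
At sample $k+1$, a sensing neighbor $j$ can form
\[
 o_{ji}[k]=m_{ji}[k+1]-m_{ji}[k]+u_j[k]-\Delta\zstar[k].
\]
If the disturbances are bounded by $\eta$, then
\begin{equation}
 \abs{o_{ji}[k]-\Delta q[k]s_i-c_i[k]}\le4\eta.
 \label{eq:observation}
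\end{equation}

The observer does not know $s_i$, and the reference may imitate any fixed signaling pattern. We therefore align the signal with the phase of the turn. Agent $i$ \emph{shows} a number $\sigma\in\C$ in the two-sample \emph{slot} $\{k,k+1\}$ by keeping $s_i$ fixed and using
\begin{equation}
 c_i[k]=\chi[k]\sigma,\qquad c_i[k+1]=-\chi[k+1]\sigma.
 \label{eq:show}
\end{equation}

\begin{lemma}[Motion channel]\label{lem:channel}
Let the disturbances be bounded by $\eta$. At sample $k+2$, every sensing neighbor of $i$ can compute $\sigma$ with error at most $4\eta$. This holds for every reference and every $s_i$, even if all agents signal at once.
\end{lemma}

\begin{proof}
Let $\lambda=a[k+1]/(a[k]+a[k+1])$, with $\lambda=1$ if both turns vanish. Neighbor $j$ computes
\[
 \lambda\bar\chi[k]\,o_{ji}[k]-(1-\lambda)\bar\chi[k+1]\,o_{ji}[k+1].
\]
By \eqref{eq:observation} and \eqref{eq:show}, this is within $4\eta$ of
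\[
 \sigma+\bigl(\lambda a[k]-(1-\lambda)a[k+1]\bigr)s_i=\sigma.\qedhere
\]
\end{proof}

\section{Distributed Discrete-Time Algorithm}\label{sec:algorithm}
The agents show only residuals, which vanish when tracking is exact. A dominating component senses the whole current shape, so it can convert these residuals into desired distances without trusting any old data.

\subsection{Roles and timing}
Suppose that at least one component dominates. Agents in dominating components are \emph{planners}, and the others are \emph{followers}. Each follower has a planner among its sensing neighbors. We fix one and call it the follower's \emph{guide}.

For each dominating component $K$, fix a spanning tree of $\mathcal G$ that consists of a spanning tree of $K$ and one edge from each remaining vertex to $K$. Every edge of this tree is measured by a member of $K$.

Let $\nu$ be the maximum degree of $\mathcal G$, and let $D$ be the largest diameter of a dominating component in $(\mathcal V,\mathcal E_c)$. Time is divided into cycles that start at the multiples of
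\[
 P=4\nu+D+5\le5N.
\]
The registers $s_i$ are constant within a cycle.

\subsection{Reconstruction and correction}
A cycle that starts at sample $\tau$ has five steps. The order of the numbers shown is fixed in advance, and unused slots carry zero.

\begin{enumerate}
\item \emph{Snapshot} (at $\tau$, taking no time). Each agent stores $q[\tau]$, its measurements, and the residuals $e_{ij}=d_{ij}-\abs{m_{ij}[\tau]}$ of its shape edges. The anchor also stores $e_N=m_N[\tau]-\zstar[\tau]-q[\tau]s_N$.

\item \emph{Report} ($\nu+1$ slots). Each agent shows its residuals, and the anchor also shows $e_N$.

\item \emph{Plan} ($D$ samples, all $c_i=0$). Each dominating component floods the snapshots of its members and the reports they decoded, using one round per sample. Each member then has a report from every agent. It sums measurements along the fixed tree to obtain estimates $y_i$ of $z_i[\tau]-z_N[\tau]$, and computes
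\begin{align}
 \hat d_{ij}&=\abs{y_i-y_j}+e_{ij}\quad(i<j),\qquad \hat x=\Phi(\hat d),\label{eq:plan}\\
 \hat\eps_i&=y_i-q[\tau](\hat x_i-\hat x_N)+e_N.\label{eq:epshat}
\end{align}
Here $e_{ij}$ and $e_N$ stand for the received values. We call $\hat x$ the \emph{plan}.

\item \emph{Instruct} ($\nu+1$ slots). Each planner $g$ shows $\hat\eps_g$ and the numbers $\hat\eps_j$, $j\in\mathcal N_g$. A follower $j$ adopts the value $\hat\eps_j$ decoded from its guide.

\item \emph{Correct} (one sample). Each agent chooses its last extra move so that its extra moves in the cycle sum to $-\hat\eps_i$.
\end{enumerate}

\subsection{Register update}
The registers are updated at the first sample of the next cycle, after measuring and before the snapshot. Let $\Pi$ be the projection onto the closed disc of radius $\rho_{\max}$ about zero. A planner sets $s_i\gets\Pi(\hat x_i)$.

A follower $j$ reads the register of its guide $g$ from the way $g$ turns. It has decoded everything that $g$ showed, including $\hat\eps_g$. From \eqref{eq:show} and Step~5 it therefore has an estimate $\hat c_g[k]$ of every extra move of $g$ in the cycle. It stores a reading $p_j\in\C$ and a weight $A_j$ whose range is $[0,2]$.

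Let $k'$ be the first sample with the largest turn in the completed cycle. If $a[k']>0$ and $a[k']\ge A_j/2$, the follower \emph{rewrites}
\begin{equation}
 p_j\gets\frac{o_{jg}[k']-\hat c_g[k']}{\Delta q[k']},\qquad A_j\gets a[k'].
 \label{eq:rewrite}
\end{equation}
Otherwise it keeps $p_j$ and halves $A_j$. In both cases it sets
\begin{equation}
 s_j\gets\Pi\bigl(p_j+\bar q[\tau](\hat\eps_g-\hat\eps_j-m_{jg}[\tau])\bigr).
 \label{eq:follower}
\end{equation}
The weight stops a very small turn from overwriting a recent accurate reading, and its decay lets a corrupted reading expire. No part of the law depends on the reference set or on a disturbance bound.

\section{Discrete-Time Convergence Analysis}\label{sec:analysis}
We first bound the reconstruction error. We then bound the tracking error by the register errors, and the register errors by the turning history. The last subsection proves necessity.

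Fix $k_0$ and an arbitrary state at $k_0$. Number the cycles that start at or after $k_0$ by $m=0,1,\ldots$. Cycle $m$ starts at $\tau_m<k_0+(m+1)P$, uses the registers $s^m$, and has largest turn $\alpha_m$.

\subsection{Reconstruction error}
\begin{lemma}[Distance reconstruction]\label{lem:distances}
If the disturbances are bounded by $\eta$ from $k_0$ on, then in every cycle $m\ge0$ every planner has
\[
 \abs{y_i-(z_i-z_N)[\tau_m]}\le N\eta,\qquad\norm{\hat d-d}\le(2N+5)\eta.
\]
\end{lemma}

\begin{proof}
Each $y_i$ is a signed sum of fewer than $N$ measurements. Hence $\abs{y_i-y_j}$ is within $2N\eta$ of the true distance at $\tau_m$. The residual $e_{ij}$ is $d_{ij}$ minus that distance, up to $\eta$. Decoding adds at most $4\eta$, by Lemma~\ref{lem:channel}.
\end{proof}

These bounds do not depend on the positions, the registers, or the reference. The next two lemmas use the following hypothesis, in which $\eta\ge0$ need not be small.
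\begin{itemize}
\item[(H)] $x\in\Omega$ and $f(x)=d$. The disturbances are bounded by $\eta$ from $k_0$ on, and all plans in cycles $m\ge0$ satisfy $\norm{\hat x-x}\le\eta$.
\end{itemize}

\subsection{Tracking error over one cycle}
Define
\[
 \beta_m=\abs{s_N^m-x_N}+\alpha_m\norm{s^m-x}.
\]
The anchor's register always enters $\beta_m$. The other registers enter only when the reference turns.

\begin{lemma}[Tracking bound]\label{lem:tracking}
Under \textup{(H)}, for $m\ge1$ and $\tau_m\le k\le\tau_{m+1}$,
\[
 \norm{\eps[k]}=O(\eta+\beta_{m-1}+\beta_m).
\]
\end{lemma}

\begin{proof}
Consider any cycle $m\ge0$. By Lemma~\ref{lem:distances} and (H), the first two terms of \eqref{eq:epshat} sum to $\eps_i[\tau_m]-\eps_N[\tau_m]+O(\eta)$. The last term is $\eps_N[\tau_m]-q[\tau_m](s_N^m-x_N)+O(\eta)$. Hence every computed or decoded copy of $\hat\eps_i$ satisfies
\begin{equation}
 \hat\eps_i=\eps_i[\tau_m]-q[\tau_m](s_N^m-x_N)+O(\eta).
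 \label{eq:epshat-error}
\end{equation}
Summing \eqref{eq:error} over the cycle and using Step~5 gives
\begin{align*}
 \eps_i[\tau_{m+1}]={}&q[\tau_m](s_N^m-x_N)\\
 &+(q[\tau_{m+1}]-q[\tau_m])(s_i^m-x_i)+O(\eta).
\end{align*}
Thus $\norm{\eps[\tau_{m+1}]}=O(\eta+\beta_m)$, whatever $\eps[\tau_m]$ was.

Now let $m\ge1$, so that $\norm{\eps[\tau_m]}=O(\eta+\beta_{m-1})$. The snapshot gives $\abs{e_{ij}}\le2\norm{\eps[\tau_m]}+\eta$ and $\abs{e_N}\le\norm{\eps[\tau_m]}+\beta_m+\eta$. Together with \eqref{eq:epshat-error}, these bounds show that every number shown in cycle $m$, and hence every extra move, is $O(\eta+\beta_{m-1}+\beta_m)$. Summing \eqref{eq:error} over at most $P$ samples completes the proof.
\end{proof}

\subsection{Register convergence}
For $\theta\in(0,2]$, let $n_\theta$ be the least integer with $2^{n_\theta}\theta>2$. Note that $n_\theta\ge1$.

\begin{lemma}[Register bound]\label{lem:register}
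Under \textup{(H)}, each planner has $\abs{s_i^m-x_i}\le\eta$ for $m\ge1$. If $\alpha_n\ge\theta$ for some $n\ge n_\theta$, then
\[
 \norm{s^{m+1}-x}=O(2^{m-n}\eta/\theta)\qquad\text{for all }m\ge n.
\]
\end{lemma}

\begin{proof}
The projection $\Pi$ is nonexpansive and fixes each $x_i$. This proves the claim for planners.

Consider a follower $j$ with guide $g$, and let $A^m$ be its weight after cycle $m$ has been processed. Both branches of the update give $A^m=\max\{\alpha_m,A^{m-1}/2\}$. Hence, for $m\ge n$,
\[
 A^m\ge2^{n-m}\theta>2^{1-m}.
\]
If none of the cycles $1,\ldots,m$ had caused a rewrite, we would have $A^m=2^{-m}A^0\le2^{1-m}$. So there is a last such cycle $l\in\{1,\ldots,m\}$, and $\alpha_l\ge A^m\ge2^{n-m}\theta$.

Lemma~\ref{lem:channel} gives $\hat c_g[k]=c_g[k]+O(\eta)$ throughout cycle $l$. By \eqref{eq:observation} and \eqref{eq:rewrite},
\[
 p_j=s_g^l+O(\eta/\alpha_l)=x_g+O(2^{m-n}\eta/\theta).
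\]
By \eqref{eq:epshat-error}, the term added to $p_j$ in \eqref{eq:follower} is $x_j-x_g+O(\eta)$. Applying $\Pi$ does not increase the distance to $x_j$.
\end{proof}

\subsection{Global convergence}
\begin{theorem}[Global self-stabilizing tracking]\label{thm:main}
Let Assumptions~\ref{ass:info} and~\ref{ass:rigid} hold, let $x=\Phi(d)$, and apply the law of Section~\ref{sec:algorithm}. Let the positions and memories at any sample $k_0$ be arbitrary. Consider the following cases.
\begin{enumerate}
\item[(a)] Every component dominates, and the reference is arbitrary. Put $T_*=3P$.
\item[(b)] The anchor's component dominates, and $q$ is constant. Put $T_*=3P$.
\item[(c)] Some component dominates, and any $T$ consecutive samples contain a turn of at least $\theta>0$. Put $T_*=(n_\theta+\lceil T/P\rceil+2)P$.
\end{enumerate}
In each case, if there are no disturbances from $k_0$ on, then
\[
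 \eps[k]=0\qquad\text{for all }k\ge k_0+T_*.
\]
If $d$ is regular, there are $C,\eta_0>0$ such that disturbances bounded by $\eta\le\eta_0$ give $\norm{\eps[k]}\le C\eta$ for all $k\ge k_0+T_*$. These constants depend only on the graphs, $\Omega$, $d$, and, in case \textup{(c)}, on $T$ and $\theta$.

Finally, if the anchor's component dominates and $d$ is regular, the law recovers $x$ globally on every gradual set of references.
\end{theorem}

\begin{proof}
We first show that (H) implies
\begin{equation}
 \norm{\eps[k]}\le C_1\eta\qquad(k\ge k_0+T_*),
 \label{eq:gain}
\end{equation}
where $C_1$ depends only on $N$ and, in case (c), on $T$ and $\theta$.

In case (a) all agents are planners. In case (b) the anchor is a planner and $\alpha_m=0$. In both cases Lemma~\ref{lem:register} gives $\beta_m\le3\eta$ for $m\ge1$. Lemma~\ref{lem:tracking} then gives \eqref{eq:gain}, since $\tau_2<k_0+3P$.

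In case (c), put $L=\lceil T/P\rceil$. For $m\ge n_\theta+L$, some cycle $n\in\{m-L,\ldots,m-1\}$ has $\alpha_n\ge\theta$. Lemma~\ref{lem:register} gives $\beta_m=O(2^L\eta/\theta)$. Lemma~\ref{lem:tracking} gives the required bound from cycle $n_\theta+L+1$ on, which proves \eqref{eq:gain}.

Without disturbances, Lemma~\ref{lem:distances} gives $\hat d=d$ and $\hat x=x$, so (H) holds with $\eta=0$. If $d$ is regular and $\eta$ is small, Lemma~\ref{lem:distances} and \eqref{eq:regular} give (H) with $\eta$ replaced by $\max\{1,(2N+5)\kappa\}\eta$. This proves the assertions about (a)--(c).

For the last assertion, assume (H) and fix $\gamma>0$. Apply the definition of a gradual set $P$ times, each time to the threshold produced by the preceding application, and let $T'$ be the sum of the $P$ window lengths. Each application moves back by at least one sample. We obtain $\theta'\in(0,2]$ such that every turn $a[k]\ge\gamma$ with $k\ge T'$ is preceded by a turn of at least $\theta'$ at a sample in $[k-T',k-P]$.

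Put $L=\lceil T'/P\rceil$ and let $m\ge n_{\theta'}+L$. If $\alpha_m<\gamma$, then $\beta_m\le\eta+2\rho_{\max}\gamma$, because the anchor is a planner and all registers lie in the disc. Otherwise some $n\in\{m-L,\ldots,m-1\}$ has $\alpha_n\ge\theta'$, and $\beta_m=O(2^L\eta/\theta')$. By Lemma~\ref{lem:tracking},
\[
 \norm{\eps[k]}=O(\rho_{\max}\gamma+2^L\eta/\theta')
\]
for $k\ge k_0+(n_{\theta'}+L+2)P$. Given $\delta$, choose first $\gamma$ and then the disturbance bound small enough. Regularity supplies (H) as before.
\end{proof}

\begin{remark}[Connected communication]
A connected communication graph has one component, which dominates. Case (a) thus covers the setting of \cite[Thm.~2]{Source}, with $T_*\le15N$. It needs no initialization, no inner solves over the network, and no hypothesis on the trajectory, the orientation error, or the reference increments. Finite-step estimation is also retained: without disturbances, $\zstar$, $q$, and $qs_i$ equal the centroid, the formation orientation, and the centered coordinate of agent $i$ from sample $k_0+T_*$ on. In this special case the distances could simply be sent as messages. Lemma~\ref{lem:channel} and the residual reports are what allow the links to be removed.
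\end{remark}

Near a given shape, the map $\Phi$ can be avoided. Let $F:\mathcal X\to\R^M$ be the squared-length map and let $F'(x)^+$ be the pseudoinverse of its derivative. The \emph{local variant} starts at $k=0$. Its first plan is the first snapshot $y$, centered and rotated so that the anchor lies on the positive real axis. Each later cycle replaces $\hat x=\Phi(\hat d)$ by the Gauss--Newton step
\[
 \hat x\gets\hat x-F'(\hat x)^+\bigl(F(\hat x)-(\hat d_{ij}^{\,2})_{ij}\bigr).
\]
This takes polynomially many arithmetic operations per cycle. The variant relies on its stored plan, so we do not claim that it is self-stabilizing.

\begin{corollary}[Local variant]\label{cor:local}
Let Assumption~\ref{ass:info} hold, let $x\in\Omega$ be infinitesimally rigid, and let $d=f(x)$. Suppose that $z[0]$ is sufficiently close to some translated and rotated copy of $x$, and that there are no disturbances. In each of the cases \textup{(a)--(c)}, the local variant satisfies, for some constant $C$,
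\[
 \norm{\eps[k]}\le C\,2^{-2^{(k-T_*)/P}}\qquad(k\ge T_*).
\]
\end{corollary}

\begin{proof}
As in Lemma~\ref{lem:generic}, $F'(x)$ is injective. Hence $F'(\hat x)^+$ is a bounded left inverse of $F'(\hat x)$ for $\hat x$ in a ball about $x$. Since $F$ is homogeneous quadratic, the error after one step is $F'(\hat x)^+F(\hat x-x)$. Its norm is at most $\mu\norm{\hat x-x}^2$ for some $\mu>0$.

Normalization is continuous near $x$ and invariant under translations and rotations. The first plan therefore lies in the ball and within $1/(2\mu)$ of $x$. By induction, the cycle starting at $mP$ has plan error at most $2^{-2^m}/\mu$. The proof of \eqref{eq:gain} uses the plans only through (H). Apply \eqref{eq:gain} with $k_0=k-T_*$.
\end{proof}

\subsection{Necessity of the graph conditions}
We now allow any deterministic law that respects Assumption~\ref{ass:info}. It may have unlimited memory, may use arbitrarily many rounds over $\mathcal E_c$ in each sample, and may even know the whole reference in advance.

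\begin{theorem}[Necessity]\label{thm:necessity}
Let $\mathcal R$ be nonempty. Suppose that such a law recovers on $\mathcal R$, with a common radius $r>0$, every framework in a measurable set $S\subseteq\Omega$ of positive measure. Then:
\begin{enumerate}
\item[(i)] some component dominates;
\item[(ii)] if $\mathcal R$ is not persistent, the anchor's component dominates;
\item[(iii)] if $\mathcal R$ is abrupt, every component dominates.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Nearby frameworks.} For $v\in\mathcal V$, let $h^v\in\mathcal X$ have entry $1-N$ at $v$ and $1$ elsewhere. Translation is continuous in $L^1$, so the measure of $S\cap\bigcap_v(S-th^v)$ tends to that of $S$ as $t\to0$. Hence there are $t\in(0,r/2)$ and $x\in S$ such that $x^v=x+th^v\in S$ for every $v$. If $v\notin\mathcal N[K]$, then
\begin{equation}
 x_j^v=x_j+t\qquad\text{for all }j\in\mathcal N[K].
 \label{eq:invisible}
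\end{equation}
In that case the agents of $K$ have the same desired distances for $x^v$ as for $x$.

If $\mathcal R$ is abrupt, choose $\gamma\in(0,1]$ for which the definition of a gradual set fails. Otherwise let $\gamma=1$. Put $\delta=\gamma t/4$. Let $T$ and $\eta$ be given by Definition~\ref{def:recovery} for $x$ and $\delta$. We may assume $\eta\le\delta$.

For each reference and each of the frameworks $x,x^1,\ldots,x^N$, fix an undisturbed \emph{nominal run} that starts at sample $0$ with zero error. By recovery, there is $T_1$, independent of the reference, such that all nominal runs have error at most $\eta/4$ for $k\ge T_1$.

\emph{Joining runs.} Fix a reference, a sample $k_0\ge T_1$, and $k_1=k_0+T$. For each component $K$, choose a framework $x^K$ that is either $x$ or some $x^v$ with $v\notin\mathcal N[K]$. Choose also a shift $b_K\in\C$, with $b_K=0$ for the anchor's component. Suppose that a path $\zeta[k]\in\C^N$ satisfies
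\begin{equation}
 \abs{\zstar[k]+q[k]x_j^K+b_K-\zeta_j[k]}\le\eta/4
 \label{eq:compatible}
\end{equation}
for all $K$, all $j\in\mathcal N[K]$, and $k_0\le k\le k_1$. Let $z^K$ be the nominal run of $x^K$, and define
\begin{equation}
 z_i[k]=z_i^K[k]+b_K\qquad(i\in K).
 \label{eq:joined}
\end{equation}
We claim that, for $k_0\le k\le k_1+1$, this is a run for $d=f(x)$ with disturbances bounded by $\eta$.

Let $k_0\le k\le k_1$, $i\in K$, and $j\in\mathcal N_i$. Both $z_j$ and $z_j^K+b_K$ are within $\eta/2$ of $\zeta_j$. A sensor error of size at most $\eta$ therefore makes $m_{ij}$ equal to its nominal value $z_j^K-z_i^K$. The anchor's position has its nominal value exactly. At $k_0$, give the agents of $K$ the memories and headings of the run $z^K$. No message enters $K$ from outside, and all its other inputs agree with that run. By induction it applies the same commands at samples $k_0,\ldots,k_1$. This proves the claim. Afterwards the run continues without disturbances.

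\emph{Proof of (i).} Suppose that no component dominates. Take any reference and $k_0=T_1$. For each $K$, take $x^K=x^v$ with some $v\notin\mathcal N[K]$, and $b_K=0$. By \eqref{eq:invisible}, condition \eqref{eq:compatible} holds with
\begin{equation}
 \zeta_j[k]=\zstar[k]+q[k](x_j+t).
 \label{eq:shifted}
\end{equation}
The joined run has $\norm{\eps[k_0]}\le t+\eta/2\le r$ and $\norm{\eps[k_1]}\ge t-\eta/2>\delta$. This contradicts the choice of $T$ and $\eta$.

\emph{Proof of (ii).} Put $\theta=\eta/(4Tt)$. Since $\mathcal R$ is not persistent, some reference has $T_1+T$ consecutive turns below $\theta$. Let the last $T$ of them occur at $k_0,\ldots,k_1-1$. Then $k_0\ge T_1$ and
\begin{equation}
 t\abs{q[k]-q[k_1]}\le\eta/4\qquad(k_0\le k\le k_1).
 \label{eq:pause}
\end{equation}
Suppose that $v\notin\mathcal N[K]$ for the anchor's component $K$. Give $K$ the framework $x^v$ and shift $0$. Give every other component the framework $x$ and shift $tq[k_1]$. By \eqref{eq:invisible} and \eqref{eq:pause}, condition \eqref{eq:compatible} holds with the path \eqref{eq:shifted}. We reach the same contradiction.

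\emph{Proof of (iii).} An abrupt set is not persistent, so the anchor's component dominates. Suppose that $v\notin\mathcal N[K]$ for another component $K$. By the choice of $\gamma$, there are a reference and $k_1\ge T_1+T$ such that $a[k_1]\ge\gamma$ and the preceding $T_1+T$ turns are below $\theta=\eta/(4Tt)$. Put $k_0=k_1-T$, so that \eqref{eq:pause} holds.

Give $K$ the framework $x^v$ and shift $-tq[k_1]$. Give every other component the framework $x$ and shift $0$. Then \eqref{eq:compatible} holds with $\zeta_j=\zstar+qx_j$, and $\norm{\eps[k_0]}\le\eta/2\le r$. For $i\in K$, \eqref{eq:invisible} and \eqref{eq:joined} show that $\eps_i[k_1+1]$ is within $\eta/4$ of $t\Delta q[k_1]$. Hence
\[
 \norm{\eps[k_1+1]}\ge\gamma t-\eta/4>\delta,
\]
which is again a contradiction.
\end{proof}

\begin{corollary}[Exact communication requirement]\label{cor:iff}
Under Assumptions~\ref{ass:info} and~\ref{ass:rigid}, the following are equivalent for every nonempty set $\mathcal R$ of references.
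\begin{enumerate}
\item The communication graph satisfies \textup{(i)--(iii)} of Theorem~\ref{thm:necessity}.
\item Some deterministic law with at most one message round per sample recovers $\Phi(d)$ globally on $\mathcal R$ for every regular $d$.
\item Some deterministic law recovers on $\mathcal R$, with a common positive radius, all frameworks in a measurable set of positive measure.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume 1). Use Theorem~\ref{thm:main}(c) if $\mathcal R$ is persistent, the last assertion of that theorem if $\mathcal R$ is gradual but not persistent, and case (a) if $\mathcal R$ is abrupt. This gives 2). Lemma~\ref{lem:generic} shows that 2) implies 3), and Theorem~\ref{thm:necessity} shows that 3) implies 1).
\end{proof}

The links are needed only for recovery. With a prescribed start-up and no disturbances, as in \cite[Thm.~2]{Source}, they can all be removed.

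\begin{proposition}[Prescribed start-up]\label{prop:clean}
Let Assumptions~\ref{ass:info} and~\ref{ass:rigid} hold with $\mathcal E_c=\emptyset$. There is a law, started at $k=0$, whose undisturbed runs satisfy $\eps[k]=0$ with $x=\Phi(d)$ for all $k\ge2M(N-1)+N$. This holds for all initial positions and all references.
\end{proposition}

\begin{proof}
Set $s_i=0$ and devote $N-1$ slots to each shape edge. In them, every agent that already knows the desired length shows it. The graph determines who knows it in each slot. By Lemma~\ref{lem:channel}, all agents know $d$ after $2M(N-1)$ samples, and they set $s_i=x_i$.

Let $\pi(i)$ be the parent of $i$ in a spanning tree of $\mathcal G$ rooted at the anchor. From then on, use \eqref{eq:command} with
\[
 c_N=\zstar+qx_N-m_N,\qquad c_i=m_{i\pi(i)}+q(x_i-x_{\pi(i)}).
\]
By \eqref{eq:error}, $\eps_N[k+1]=0$ and $\eps_i[k+1]=\eps_{\pi(i)}[k]$ for $i\ne N$. All errors vanish within $N$ further samples.
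\end{proof}

\section{Example and Implementation}\label{sec:example}
\subsection{A five-robot formation}
The experiments in \cite{Source} use the path $2,3,4,5$ together with an agent $1$ adjacent to all four, and agent $5$ is the anchor. They use all seven edges as links and $170$ inner rounds per sample. For this sensing graph, Corollary~\ref{cor:iff} gives the least number of links needed to recover generic targets.

\emph{Persistent sets need no link}, because $\{1\}$ dominates. The figure-eight reference of those experiments is persistent, since its sampled tangent swings through at least a fixed angle in every period.

\emph{Gradual sets that are not persistent need one link.} The set $\{5\}$ does not dominate, but $\{1,5\}$ does.

\emph{Abrupt sets need three links.} The components $\{1\}$ and $\{2,3,4,5\}$ both dominate. Two or fewer links would leave at least three components, each of which would have to meet both $\{1,2,3\}$ and $\{1,4,5\}$. The component of agent $2$ would then be $\{2,4\}$ or $\{2,5\}$, and neither pair is an edge.

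\subsection{Implementation considerations}
\emph{Computation.} Planar graph realization is NP-hard in general \cite{Saxe}, so evaluating $\Phi$ may be expensive. Our settling times count samples and do not count arithmetic operations. The messages in Step~3 contain a number of reals proportional to $\abs{\mathcal E}$.

\emph{Choice of realization.} If the distances have several noncongruent realizations, the global law selects one of them, which is all that the three objectives ask. Corollary~\ref{cor:local} keeps the realization near the initial shape.

\emph{Transients.} The extra moves can be as large as the initial errors. Like \cite[Thm.~2]{Source}, our results do not cover speed limits, collisions, or sensing delays. We report no simulations or experiments.

\section{Conclusion}\label{sec:conclusion}
With one anchor, known size bounds, and connected communication, an undisturbed distance-specified formation can track any centroid and orientation reference exactly, from any state, after a fixed number of samples. For generic targets, uniform robust recovery does not require connectivity. It requires that some component, the anchor's component, or every component dominate the sensing graph, according to how the reference turns. One law attains all three conditions, and no deterministic law can weaken them. Extensions to directed links and to vehicles with bounded speed or curvature remain to be studied.

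\end{document}
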